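# A Smoothness Threshold for the Population Goal of Modal Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal clustering takes the population clusters to be the domains of attraction of the density modes, a definition that relies on a Lipschitz gradient. For rougher densities, Chacón (2015) proposed to cluster a mollified density and let the bandwidth vanish, and left open whether a limit exists. We answer this question for typical densities of smoothness $s\in(1,2)$ on $\mathbb R^d$, $d\ge2$, namely those whose logarithm is a Matérn Gaussian field plus a smooth trend. The answer changes at
$$s_*=\min\Big\{\frac32,\ \frac{1+\sqrt{d-1}}2\Big\}.$$
Above $s_*$, the destinations of the ascent curves converge, the limit does not depend on the smoothing method, and kernel clustering estimates it consistently. Below $s_*$, no local smoothing method has a limiting clustering determined by the density, even if nearby modes are merged at a small fixed resolution.

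**Key words and phrases:** clustering consistency, distance in measure, Matérn field, modal clustering, phase transition.

## 1. Introduction

A clustering method can only be called consistent once its target has been named. In the modal approach, which goes back to Fukunaga and Hostetler (1975), each point follows the gradient of the density $f$ uphill, and points that reach the same mode are grouped together. Chacón (2015) used Morse theory to turn this description into a partition of the whole space, and introduced a distance in measure for comparing such partitions.

A substantial theory now exists for this target. It covers the estimation of ascent curves (Arias-Castro, Mason and Pelletier, 2016; Arias-Castro and Qiao, 2026), multivariate risk bounds (Azizyan et al., 2015; Chen, Genovese and Wasserman, 2017), bandwidth selection (Casa, Chacón and Menardi, 2020) and hill-climbing algorithms (Arias-Castro and Qiao, 2022). These works assume at least that $\nabla f$ is Lipschitz. Without that assumption several ascent curves may leave one point, so the target itself is in doubt. Level sets (Hartigan, 1975) need no smoothness, but they do not assign the low-density points to clusters. The flows of DiPerna and Lions (1989) and Ambrosio (2004) require $\nabla f$ to have Sobolev regularity or bounded variation.

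In his closing discussion, Chacón suggested a remedy: compute the modal clustering of a mollification $\phi_h*f$, and define the clustering of $f$ as a suitable limit when $h\to0$. The question matters in practice, since $\phi_h*f$ is the mean of the kernel estimator. If there is no limit, the clusters keep changing with the bandwidth even when the data are unlimited.

We study this proposal under the standard probabilistic model for a density of given smoothness. In the plane the limit exists for every $s\in(1,2)$. In dimensions three and four the critical smoothness is $(1+\sqrt2)/2$ and $(1+\sqrt3)/2$, respectively, and from dimension five on it is $3/2$.

The closest earlier work comes from fluid mechanics. Colombo, Hess-Childs and Rowan (2026) showed that a static random velocity field can regularize its own trajectories, because particles sweep through its fine scales. Their uniqueness threshold, the Hölder exponent $1/2$, corresponds here to $s=3/2$. For $s>3/2$ we therefore claim no novelty for the uniqueness of ascent curves away from critical points. For velocity fields that are white noise in time, Gawędzki and Vergassola (2000) found a transition between coalescence and separation of trajectories, which Le Jan and Raimond (2002) treated rigorously. We prove that this second transition governs gradient ascent in a landscape with no time dependence at all. We also control the curves at the critical points, where sweeping stops and cluster membership is decided.

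Section 2 describes the densities and the clusterings under study. Section 3 states the main theorem, explains the value of the threshold and draws the consequences for data-based clustering. Section 4 lists what remains open. The proofs are in the Appendix.

## 2. Population Clusterings of Rough Densities

Let $d\ge2$ and $1<s<2$. Let $G$ be a Matérn field of smoothness $s$, that is, a centered stationary Gaussian field on $\mathbb R^d$ with spectral density $c_G(\kappa_0^2+|k|^2)^{-s-d/2}$, where $c_G,\kappa_0>0$. Let $\bar u$ be a fixed $C^2$ function with $\bar u(x)\le C-c|x|$ for some $c>0$. We set
$$u=\bar u+G,\qquad f=e^u\Big/\int e^u .$$
Almost surely $f$ vanishes at infinity, and $\nabla f$ is locally Hölder of every order below $s-1$. This is the logistic Gaussian process of Bayesian density estimation (Lenk, 1988; van der Vaart and van Zanten, 2008). We write $P$ for the distribution with density $f$. The symbols $\mathbb P$ and $\mathbb E$, and the words "in probability," refer to $G$ and to any data.

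### 2.1 Destinations and clusters

An *ascent curve* of a function $g$ is a solution of $\dot X=\nabla g(X)$. If $g\ge0$ is $C^2$ and vanishes at infinity, the *destination* $m_g(x)$ is the limit of the ascent curve from $x$. Should there be no limit, we take the lexicographically smallest accumulation point. Multiplying $g$ by a positive constant does not change $m_g$.

A rough density need not have isolated modes, so two conventions are needed. First, we call $z$ a *peak* of $f$ if $\{z\}$ is a connected component of $\{f\ge f(z)\}$. The peaks of a Morse density are its modes.

Second, we merge nearby destinations, as implementations of mean shift do. Tile $\mathbb R^d$ by half-open cubes $Q$ of side $\eta$ centered on $\eta\mathbb Z^d$. The *clustering at resolution $\eta$* induced by a map $m$ is
$$\mathscr C^\eta(m)=\{m^{-1}(Q)\}_Q .$$
For a Morse density with finitely many modes and small $\eta$, this is the ideal population clustering of Chacón (2015), up to null sets. We use his distance in measure,
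$$d_P(\mathscr C,\mathscr D)=1-\sup_\sigma\sum_iP(C_i\cap D_{\sigma(i)}),$$
where $\sigma$ ranges over matchings and empty clusters are added as needed.

### 2.2 Local approximations

A population goal should not depend on how the density is smoothed, so we allow more than convolution. A *local approximation* is a sequence of random nonnegative $C^2$ functions $g_n$, vanishing at infinity, with two properties.

* **(L1)** $g_n\to e^u$ and $\nabla g_n\to\nabla e^u$ locally uniformly, in probability.
* **(L2)** There are numbers $h_n\to0$ and a random element $U$ independent of $G$ such that, for every open set $O$, the restriction $g_n|_O$ is a measurable function of $U$ and of the values of $u$ within distance $h_n$ of $O$.

Let $\phi$ be a compactly supported $C^2$ probability density, and put $\phi_h=h^{-d}\phi(\cdot/h)$. Then $\phi_{h_n}*e^u$, which is proportional to $\phi_{h_n}*f$, is a local approximation for any $h_n\to0$. So is $\exp(\phi_{h_n}*u)$. The variable $U$ makes room for sampling noise.

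## 3. Existence of the Population Goal

**Theorem 3.1.** *Let $d\ge2$, $1<s<2$ and $s_*=\min\{3/2,(1+\sqrt{d-1})/2\}$.*

*(a) Suppose that $s>s_*$ or $s=3/2$. There is a measurable map $m:\mathbb R^d\to\mathbb R^d$, determined by $f$, such that every local approximation satisfies*
$$\int\min\{1,|m_{g_n}-m|\}\,dP\to0\quad\text{in probability.}$$
*Almost surely, $m(x)$ is a peak of $f$ for $P$-almost every $x$. For all but countably many $\eta>0$,*
$$d_P\big(\mathscr C^\eta(m_{g_n}),\mathscr C^\eta(m)\big)\to0\quad\text{in probability.}$$

*(b) Suppose that $s<s_*$. There is $\eta_0>0$ such that, for every $\eta<\eta_0$ and every local approximation, $\mathscr C^\eta(m_{g_n})$ does not converge in probability, in the distance $d_P$, to any clustering determined by $f$. In particular, $\mathscr C^\eta(m_{\phi_h*f})$ does not converge in probability along any sequence $h\to0$.*

Part (a) includes the widely used Matérn field of smoothness $3/2$ in every dimension. The failure in (b) cannot be attributed to small ripples near a summit, because $\eta$ stays fixed. The proof shows that arbitrarily fine details of $f$ decide which of two well separated hills a point will climb.

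### 3.1 Where the threshold comes from

The following calculation is only motivation. Follow two ascent curves at a small transversal distance $r$. Their velocities differ by about $r^{s-1}$, and this difference is renewed each time they advance by $r$. Their separation $z\in\mathbb R^{d-1}$ should therefore diffuse, with variance of order $|z|^{2s-1}$ per unit length. When $s>3/2$ this is too weak to separate curves that start together.

When $s<3/2$ the geometry matters. The velocity is a gradient, which forces the covariance to be proportional to
$$|z|^{2s-1}\big\{I+(2s-1)zz^\top/|z|^2\big\}.\tag{3.1}$$
For this diffusion, $|z|^{3-2s}$ has a constant drift with the sign of $d-2-4s(s-1)$. The drift is positive exactly when $(2s-1)^2<d-1$. This is the criterion of Gawędzki and Vergassola for a potential flow with exponent $2s-1$ in dimension $d-1$.

### 3.2 Consistency of data-based clusterings

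Let $\hat f_n=n^{-1}\sum_i\phi_{h_n}(\cdot-X_i)$, with $h_n\to0$.

**Corollary 3.2.** *Assume that, given $G$, one of the following holds.*

1. *The $X_i$ form a Poisson process with intensity $ne^u$, and $nh_n^{d+2}/\log n\to\infty$.*
2. *$X_1,\dots,X_n$ is a random sample from $f$, and $h_n\ge1/\log n$.*

*Then both parts of Theorem 3.1 hold with $m_{\hat f_n}$ in place of $m_{g_n}$.*

The first scheme is the log-Gaussian Cox process of Møller, Syversveen and Waagepetersen (1998). Its bandwidth condition is the usual one for uniform estimation of the gradient. Second derivatives, which do not exist here, play no role.

## 4. Discussion

Above $s_*$, mollification gives modal clustering a canonical population goal, although Morse theory does not apply. Below $s_*$, no choice of kernel or vanishing bandwidth repairs the definition. One must then keep a positive bandwidth, or look for another kind of target, such as a soft assignment of points to peaks.

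Several cases are not settled here. We do not treat $s=s_*$ when $d\in\{3,4\}$, or $s\le1$. We do not know whether the distribution of $m$ under $P$ is discrete, which bears on whether the resolution $\eta$ can be removed. Finally, the bandwidth range for samples of fixed size is narrower than for Poisson samples, because the normalizing constant of $f$ is not a local quantity.

## Appendix: Proofs

Put $H=s-1$, $\gamma=\frac12\min(H,1-H)$ and $\ell_j=2^{-j}$. The positive constants $C,c$ may change from line to line.

### A.1 Layers and causal curves

We use a finite-range decomposition of $G$, a standard device (see Bauerschmidt, 2013). Let $\psi$ be smooth, radial, nonincreasing in $|x|$, positive on the open unit ball and zero elsewhere. Let $W$ be white noise on $\mathbb R^d\times(0,1]$ with control measure $\ell^{-d-1}dy\,d\ell$. We call $(y,\ell)$ a *cell* and identify it with the ball $B(y,\ell)$. For $j\ge0$, define the $j$th *layer* by
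$$G_j(x)=\int_{\ell_j/2<\ell\le\ell_j}\omega(\ell)\,\ell^s\psi\Big(\frac{x-y}\ell\Big)\,dW,\qquad\omega(\ell)^2=(1-A_0\ell^2)_+ .$$

After multiplying $\psi$ by a constant, the spectral density of $\sum_jG_j$ is
$$c_G|k|^{-2s-d}\int(1-A_0t^2/|k|^2)_+\,\nu(dt),$$
where $\nu$ is the probability measure proportional to $t^{2s+d-1}\hat\psi(t)^2dt$. For large $A_0$, the integral is at most $(1+\kappa_0^2/|k|^2)^{-s-d/2}$. To see this, put $c'=(s+d/2)\kappa_0^2$. If $|k|^2\ge2c'$, the integral is at most $1-c'/|k|^2$, because $\int\min(2c',A_0t^2)\,d\nu\ge c'$. If $|k|^2<2c'$, it is at most $C(|k|/\sqrt{A_0})^{2s+d}$.

The difference from the Matérn spectral density is thus nonnegative, and it is $O(|k|^{-2s-d-2})$. We may therefore write $G=G_{-1}+\sum_{j\ge0}G_j$, where $G_{-1}$ is an independent stationary Gaussian field of class $C^2$. Put $u_j=\bar u+\sum_{k\le j}G_k$ and
$$\xi_j(E)=\sum_{k=1}^3\ell_j^{k-s}\sup_E|\nabla^kG_j| .$$
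By scaling, the Borell inequality and a union bound, a ball $E$ of radius $R\ell_j$ satisfies
$$\mathbb P\{\xi_j(E)>t\}\le C(1+R)^de^{-ct^2}.\tag{A.1}$$

Let $\epsilon$ be $0$ or one of the $\ell_j$. Put $W^1=W$, and obtain $W^2$ by resampling $W$ independently on $\{\ell\le\epsilon\}$. Together with the same $G_{-1}$, these noises define $u^1$ and $u^2$. For a bounded open set $D$, let $\mathbf W_D$ be the restriction of $\mathbf W=(W^1,W^2)$ to the cells contained in $D$. It does not affect $u^i$ outside $D$.

Fix $x$, and let $X^i$ be a random ascent curve of $e^{u^i}$ from $x$, for $i=1,2$. Let $\mathcal H_D$ be generated by $G_{-1}$, by the noise on the cells not contained in $D$, and by the two curves, each stopped on first hitting $\bar D$. We call the pair *causal* if $\mathbf W_D$ is independent of $\mathcal H_D$ for every $D$.

**Lemma A.1.** *Let $g_n^i$ be local approximations of $e^{u^i}$ whose auxiliary variables are jointly independent of $(G_{-1},\mathbf W)$. Let $X_n^i$ be their ascent curves from $x$. Then $(G_{-1},\mathbf W,X_n^1,X_n^2)$ is tight, and every limit in law is a causal pair.*

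*Proof.* We have $u^i<u^i(x)$ on a large sphere. By (L1), with probability tending to one the curves cannot cross it. Tightness in the locally uniform topology follows, and the limits are ascent curves. The law of $(G_{-1},\mathbf W)$ does not depend on $n$, so the convergence holds jointly with any measurable function of this pair.

By (L2), if $h_n<\delta$, the required independence holds for the curves $X^i_n$ stopped on coming within distance $\delta$ of $D$. These hitting times are monotone in $\delta$. Hence, for all but countably many $\delta$, stopping is almost surely continuous at the limit curves, and independence passes to the limit. Now let $\delta\downarrow0$. ∎

### A.2 Two curves at a small distance

We prove a multiscale diffusion approximation, in the spirit of Kesten and Papanicolaou (1979). The separate treatment of conditional means and fluctuations is as in stochastic sewing (Lê, 2020).

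Write $x=(x_1,x_\perp)$, regard $x_1$ as time, and say that the cell $(y,\ell)$ is *born* at time $y_1-\ell$. Let $F:\mathbb R^d\to\mathbb R^{d-1}$ be smooth and compactly supported, with $|F|\le1$. Put $\lambda_j=\ell_j^{1-\gamma}$. Fix $J$ so large that $\ell_J\le1/100$ and $\lambda_j\ge\max(14\ell_j,\lambda_{j+1}+2\ell_j)$ for $j>J$. For small $r$, put $\beta=1-2H$, $N=\log(1/r)$ and
$$\tau=\tau(r)=\begin{cases}r^\beta,&H<1/2,\\ 1/(N\log N),&H\ge1/2.\end{cases}$$
We assume the following for a filtration $(\mathcal F_t)$.

* **(S1)** The common field $u_J$ and the contribution of the cells born by time $0$ are $\mathcal F_0$-measurable. In the layers $j>J$, the noise born in $(0,t]$ is $\mathcal F_t$-measurable, and the noise born later has its original law and is independent of $\mathcal F_t$.
* **(S2)** The adapted curves $x^i(t)=(t,Y_t^i)$ solve $\dot Y^i=F(\nabla u^i(x^i))$ up to a stopping time $T\le\tau$. The separation $Z_t=Y^1_{t\wedge T}-Y^2_{t\wedge T}$ satisfies $|Z_t|\le2r$. Also $\epsilon\le r$.
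* **(S3)** On $B(x^1(0),1)$ we have $|\nabla^2u_J|\le\Theta$ and $\xi_j\le j\Theta$ for $j>J$, where $\Theta\ge1$ and $\mathbb E[e^\Theta\mid\mathcal F_0]\le M$. Here $\xi_j$ is summed over the two fields.

In this subsection all expectations and norms are conditional on $\mathcal F_0$. Put $p=\nabla u^1(x^1(0))$ and $\hat p=(1,F(p))$. For $z\in\mathbb R^{d-1}$ and $H<1/2$, define
$$k_p(z)=-\int_{\mathbb R}F'(p)\,\nabla^2(\psi*\psi)\big(t\hat p+(0,z)\big)\,F'(p)^\top dt,$$
$$\Sigma_p^\epsilon(z)=2\int_0^\infty\ell^{2H}\{k_p(0)-1_{\ell>\epsilon}\,k_p(z/\ell)\}\,d\ell,\qquad\mathcal L_p^\epsilon V=\tfrac12\operatorname{tr}(\Sigma_p^\epsilon\nabla^2V).$$
The function $k_p$ is a smooth, even matrix covariance that vanishes for $|z|\ge3$. Moreover, $\Sigma_p^{\lambda\epsilon}(\lambda z)=\lambda^{2H+1}\Sigma_p^\epsilon(z)$.

**Lemma A.2.** *The following hold as $r\to0$, uniformly under (S1)–(S3) for fixed $F,J,M$.*

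*(i) If $H\ge1/2$, then $\|Z_\tau-Z_0\|_2=o(r)$.*

*(ii) If $H<1/2$, then $\|Z_t-Z_0\|_2\le Cr(t/\tau)^{1/2}+o(r)$ for $t\le\tau$. Furthermore, uniformly over $V$ in bounded subsets of $C_b^3$,*
$$\mathbb EV(Z_\tau/r)-V(Z_0/r)=\frac1\tau\,\mathbb E\int_0^T\mathcal L_p^{\epsilon/r}V(Z_t/r)\,dt+o(1).$$

*Proof.* Let $\mathcal G_t^j$ be generated by $\mathcal F_t$ and all the noise of the layers $k<j$. The fields $G_j^i$ are $\mathcal F_t$-measurable on $\{x_1\le t\}$, and independent of $\mathcal G_t^j$ on $\{x_1\ge t+2\ell_j\}$.

Write $t_j=t-2\ell_j$. Call a process $\zeta$ *$j$-centered* if it is adapted to $\mathcal G^j$ and $\mathbb E[\zeta(t)\mid\mathcal G_{t_j}^j]=0$. Such a process is uncorrelated at lags above $2\ell_j$, so
$$\Big\|\int_I\zeta\Big\|_2^2\le4\ell_j\int_I\|\zeta\|_2^2.\tag{A.2}$$
Set
$$w_j^i=F(\nabla u_j^i)-F(\nabla u^i_{j-1}),\qquad v_j(t)=1_{t<T}\{w_j^1(x^1(t))-w_j^2(x^2(t))\},$$
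$$\alpha_j=\ell_j^{H-1}\min(r,\ell_j),\qquad A=r^{-1}\sum_j\ell_j^H\alpha_j .$$
Then $\dot Z=\sum_{j>J}v_j+O(\Theta r)$ and $|v_j|\le Cj^2\Theta^2\alpha_j$. The quantity $A$ has order $r^{-\beta}$, $N$ or $1$ according as $H$ is below, at or above $1/2$. Call $j$ *coarse* if $\ell_j>r$, and *fine* otherwise. Coarse layers are common to the two fields.

*Step 1: predicting the curves.* Let $B_j(t)$ be the union of the two balls $B(x^i(t_j),10\ell_j)$, and put
$$\Xi_j(t)=1_{t_j<T}\Big\{\Theta+\sum_{k>J}2^{-\gamma|k-j|}\xi_k(B_j(t))\Big\}\le Cj\Theta .$$
We claim that $\|\Xi_j(t)\|_4\le C$ for $t\ge\lambda_j$. Let $\rho=\max(\ell_j,\ell_k)$. If $t\ge14\rho$, then $B_j(t)$ lies in $\{x_1\ge t-12\rho\}$ and within $30\rho$ of the points $x^i(t-14\rho)$. Conditioning on $\mathcal F_{t-14\rho}$ and using (A.1) bounds the $L^4$ norm of $\xi_k(B_j(t))$ by $C(1+|k-j|)$. If $t<14\rho$, then $k<(1-\gamma)j+4$, and by (S3) these terms total at most $C\Theta$. This proves the claim.

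On $\{t_j<T\}$, summing geometric series shows that, on $B_j(t)$ and for $k=j-1,j$,
$$|\nabla^2u_k^i|\le C\Xi_j\ell_j^{H-1},\qquad|\nabla u^i-\nabla u_k^i|\le C\Xi_j\ell_j^H.\tag{A.3}$$
Let $\hat x^i=x^i(t_j)+2\ell_j\dot x^i(t_j)$ and $\Phi^i=F'(\nabla u^i(x^i(t_j)))$. Both are $\mathcal F_{t_j}$-measurable. By (A.3), $|x^i(t)-\hat x^i|\le C\Xi_j\ell_j^{1+H}$ on $\{t<T\}$. For fine $j$, define
$$e_j(t)=1_{t_j<T}\{\Phi^1\nabla G_j^1(\hat x^1)-\Phi^2\nabla G_j^2(\hat x^2)\}.$$
For coarse $j$, define $e_j(t)=\Gamma_j(t)Z_t$, where
$$\Gamma_j(t)=1_{t_j<T}\,\Phi^1\int_0^1\nabla_\perp\nabla G_j\big(\vartheta\hat x^1+(1-\vartheta)\hat x^2\big)\,d\vartheta .$$
In the two cases we use, respectively,
$$w_j=F'(\nabla u_{j-1})\nabla G_j+O(|\nabla G_j|^2),$$
$$\nabla_\perp w_j=F'(\nabla u_j)\nabla_\perp\nabla G_j+O(|\nabla G_j||\nabla^2u_{j-1}|).$$
With (A.3), they give
$$|e_j|\le C\Xi_j\alpha_j,\qquad|v_j-e_j|\le C\Xi_j^2\ell_j^H\alpha_j+C\Xi_j\alpha_j1_{T\le t<T+2\ell_j}.\tag{A.4}$$

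*Step 2: conditional means.* Let $\mu_j=\sup_{\lambda_j\le t\le\tau}\|\mathbb E[e_j(t)\mid\mathcal G^j_{t_j}]\|_2$, with $\mu_j=0$ if $\lambda_j>\tau$. It vanishes for fine $j$. By (A.2), for an interval $I\subset[\lambda_j,\tau]$,
$$\Big\|\int_Ie_j\Big\|_2\le|I|\mu_j+C(|I|\ell_j)^{1/2}\alpha_j.\tag{A.5}$$
For coarse $j$ and $t\ge\lambda_j$, we claim that
$$Z_t-Z_{t_j}=\sum_{k>j}\int_{t_j+2\ell_k}^te_k+R,\qquad\|R\|_2\le Cr(\ell_j^H+\ell_jA).\tag{A.6}$$
Indeed, $R=0$ if $t_j\ge T$. Otherwise $R$ has three parts.

* The difference of $F(\nabla u_j)$ along the two curves contributes at most $C\Xi_jr\ell_j^H$, by (A.3).
* The first error in (A.4) contributes at most $C\ell_jrA$ in $L^2$, since $t_j\ge\lambda_k$.
* The second error and the omitted intervals $[t_j,t_j+2\ell_k]$ involve a time $O(\ell_k)$ in layer $k$. For $t'\in[t_j,t]$, inclusion of the balls gives $\Xi_k(t')\le2^{\gamma(k-j)}\Xi_j(t)$. These terms therefore total at most $C\Xi_jr\ell_j^H$.

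The matrix $\Gamma_j(t)$ is $\mathcal G_{t_j}^{j+1}$-measurable. Given $\mathcal G_{t_j}^j$, it is centered Gaussian with standard deviations at most $C\ell_j^{H-1}$. The conditional Cauchy–Schwarz inequality and (A.6) yield
$$\mu_j\le C\ell_j^{H-1}\sup_t\big\|\mathbb E[Z_t-Z_{t_j}\mid\mathcal G^{j+1}_{t_j}]\big\|_2\le C\ell_j^H\Big(\alpha_j+rA+\sum_{k>j}\mu_k\Big).$$
Here we used that $\mathcal G^{j+1}_{t_j}\subset\mathcal G^k_{t'-2\ell_k}$ for $k>j$ and $t'\ge t_j+2\ell_k$. Since $\sum\ell_j^H<\infty$, the discrete Gronwall inequality gives
$$\sum_j\mu_j\le CrA,\qquad\mu_j\le C\ell_j^H(\alpha_j+rA)1_{\lambda_j\le\tau}.\tag{A.7}$$

*Step 3: moment bounds.* The initial intervals $[0,\lambda_j]$ and the second error in (A.4) contribute to $Z$ at most
$$C\Theta^2r\sum_jj^2\ell_j^{H-1}\min(\tau,\lambda_j),$$
which is $o(r)$ in $L^2$ by dominated convergence. Since $\tau A\le C$, (A.4), (A.5) and (A.7) give, for any set $\mathcal J$ of layers and $t\le\tau$,
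$$\Big\|\sum_{j\in\mathcal J}\int_0^tv_j\Big\|_2\le C\sum_{j\in\mathcal J}\{t\ell_j^H+(t\ell_j)^{1/2}\}\alpha_j+o(r).\tag{A.8}$$
This proves (i) for $H>1/2$, and the first assertion of (ii).

Let $H=1/2$. Write $e_j=e_j'+e_j''$, where $e_j''=\Gamma_j(t)(Z_t-Z_{t_j})$ for coarse $j$ and $e_j''=0$ for fine $j$. The processes $e_j'$ are $j$-centered. They are mutually orthogonal, being Itô integrals against disjoint layers of noise. By (A.2), their total contribution has squared norm at most $C\tau\sum\ell_j\alpha_j^2\le Cr^2\tau N$.

By (A.5)–(A.7), $\|Z_t-Z_{t_j}\|_2\le Cr\ell_j^{1/2}N$. As $|Z|\le2r$, Hölder's inequality gives
$$\|e_j''\|_2\le Cr\ell_j^{-1/2}\min(1,\ell_j^{1/2}N)^{1/2}.$$
By (A.2) and (A.7), the $e_j''$ contribute at most $Cr(\tau N+\tau^{1/2}\log N)$. The first error in (A.4) contributes at most $Cr\tau N$. All contributions are $o(r)$, which completes (i).

*Step 4: the layers near $r$ produce no drift.* From now on $H<1/2$. Fix a large $K$. By (A.8), the layers with $\ell_j\notin[r/K,Kr]$ contribute at most $CK^{-c}r+o(r)$ in $L^2$. Let $j$ be one of the remaining layers.

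Write $O^*(r^b)$ for a quantity bounded by $C_K(\Theta N)^Cr^b$, and $o^*(r^b)$ for $O^*(r^{b+c})$. By (S3), any sum of layer gradients oscillates by at most $C\Theta\rho^H\log(1/\rho)$ over small distances $\rho$. Hence $\nabla u^i$, $\nabla u_j^i$ and $\nabla u_{j-1}^i$ all equal $p+O^*(\tau^H)$ within distance $C\tau$ of $x^1(0)$.

Consider one curve, and drop its superscript. Starting from $x(t_j)$, let $\tilde x=(\cdot,\tilde Y)$ solve the equation with $u_{j-1}$ in place of $u$, and let $\bar x$ be the straight line with velocity $\hat p$. Both are $\mathcal G_{t_j}^j$-measurable. On $\{t<T\}$ and over $[t_j,t]$, both $x$ and $\tilde x$ are within $o^*(r)$ of $\bar x$, and $|x-\tilde x|=O^*(r^{1+H})$ by (A.3). Subtracting the two equations gives
$$Y_t-\tilde Y_t=\Delta+o^*(r^{1+H}),\qquad\Delta=\int_{t_j}^tF'(p)\sum_{k\ge j}\nabla G_k(\bar x(t'))\,dt'.$$
Taylor's formula then gives $w_j(x(t))=I_1+I_2+o^*(r^{2H})$, where
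$$I_1=F'\big(\nabla u_{j-1}(\tilde x(t))\big)\nabla G_j(\tilde x(t)),$$
$$I_2=\tfrac12F''(p)\big[\nabla G_j(\bar x(t))^{\otimes2}\big]+F'(p)\,\nabla_\perp\nabla G_j(\bar x(t))\,\Delta .$$

Condition on $\mathcal G_{t_j}^j$. Then $I_1$ has mean zero. The derivatives of $G_j$ at $\bar x(t)$ involve only noise born after $t_j$. So the mean of $I_2$ is a combination of covariances of the stationary field $G_j$ along a line with direction $\hat p$. It depends only on $p$ and $j$, and is therefore *the same for both curves*. It follows that
$$\zeta_j(t)=1_{0\le t_j<T}\,(I_1^1+I_2^1-I_1^2-I_2^2)$$
is $j$-centered. Since $\tau r^{2H}=r$, and the end intervals contribute $O^*(r^{1+H})$, we have $\int_0^tv_j=\int_0^t\zeta_j+o^*(r)$.

*Step 5: the covariance.* Divide $[0,\tau]$ into blocks of equal length $\Lambda\asymp r^{1-\beta H/2}$. On the block that starts at $l\Lambda$, let $\bar x_l^i$ be the line from $x^i(l\Lambda)$ with velocity $\hat p$, and put
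$$\bar\zeta_j(t)=1_{l\Lambda<T}\,1_{t\ge l\Lambda+2Kr}\,F'(p)\{\nabla G_j^1(\bar x_l^1(t))-\nabla G_j^2(\bar x_l^2(t))\}.$$
This process is $j$-centered. Since $\Lambda\tau^H=o^*(r)$, we have $\zeta_j-\bar\zeta_j=o^*(r^H)$, except on the first $2Kr$ of each block and on the block containing $T$. The exceptional set has length at most $C_K\tau r^c$, and on it the difference is $O^*(r^H)$. By (A.2), $\|\int_0^t(\zeta_j-\bar\zeta_j)\|_2=o(r)$.

Let $\Delta_l$ be the integral over block $l$ of the sum of the $\bar\zeta_j$. We have shown that, uniformly in $k$,
$$\Big\|Z_{k\Lambda}-Z_0-\sum_{l<k}\Delta_l\Big\|_2\le CK^{-c}r+o(r).\tag{A.9}$$
Given $\mathcal F_{l\Lambda}$, the vector $\Delta_l$ is centered Gaussian. The covariance function of $G_j$ is $\int_{\ell_j/2}^{\ell_j}\omega^2\ell^{2s-1}(\psi*\psi)(\cdot/\ell)\,d\ell$. Since $\omega(0)=1$ and $r=o(\Lambda)$, the conditional covariance of $\Delta_l$ is
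$$1_{l\Lambda<T}\,\Lambda\big\{\Sigma_p^\epsilon(Z_{l\Lambda})+r^{2H+1}(O(K^{-c})+o(1))\big\}.$$

Expand $V$ to second order along the martingale $(Z_0+\sum_{l<k}\Delta_l)/r$. The third-order terms total $O((\Lambda/\tau)^{1/2})=o(1)$. By (A.9), replacing the martingale by $Z_{k\Lambda}/r$ costs $O(K^{-c})+o(1)$. The sum over blocks can then be replaced by the integral, because $Z$ moves by $o^*(r)$ within a block and the functions $\Sigma_p^{\epsilon/r}$ are equicontinuous on $\{|z|\le2\}$. Let $r\to0$, and then $K\to\infty$. ∎

### A.3 Coalescence and separation

For $\theta\le1/4$ and $M\ge1$, let
$$\mathcal K=\{1/M\le p_1\le M,\ |p_\perp|\le\theta p_1\},\qquad\mathcal K'=\{1/(2M)\le p_1\le2M,\ |p_\perp|\le p_1/2\}.$$
Choose $F(p)=p_\perp/p_1$ on $\mathcal K'$. In any orthonormal coordinates, consider a cylinder $D=(0,a)\times B(0,3a)$ with $a\le1$, and a causal pair. Suppose that both curves first hit $\bar D$ at the same point of $\{0\}\times B(0,a)$. This event belongs to $\mathcal H_D$, and we work on it. As long as the gradients along the curves stay in $\mathcal K'$, the curves are graphs solving the equation in (S2). Let $Z$ be their separation.

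To obtain (S1), take $J$ with $\ell_J\le a/100$. Let $\mathcal F_t$ be the right-continuous version of $\mathcal H_{D\cap\{x_1>t\}}$, enlarged by the layers $j\le J$. The finer cells that are born after time $0$ and are not contained in $D$ do not meet $(-\infty,3a/4]\times B(0,2a)$. We replace their noise by an independent copy, revealed in order of birth. This does not affect the graphs up to time $a/2$, and causality gives (S1). By the strong Markov property of white noise, (S1) also holds after a shift by a stopping time.

Let $\Theta$ be the smallest number at least one that satisfies the pointwise bounds of (S3) on $B(0,5)$. By (A.1), $\mathbb Ee^\Theta$ is bounded uniformly in $\epsilon$. Call a time $t\le a/4$ *regular* if the gradients along both curves lie in $\mathcal K$ on $[0,t]$ and $\mathbb E[e^\Theta\mid\mathcal F_t]\le M$. By Doob's inequality, the last condition holds for all $t$ outside an event of probability $C/M$. Let $\Omega_M$ be the event that the curves enter as described and every $t\le a/4$ is regular.

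**Lemma A.3.** *For all sufficiently small $\theta$, the following hold for every cylinder and every $M$.*

*(i) If $s>s_*$ or $s=3/2$, and $\epsilon=0$, then $Z=0$ on $[0,a/4]$ almost surely on $\Omega_M$.*

*(ii) If $s<s_*$, then for all small $r_1$ and all $0<\epsilon<r_1$,*
$$\mathbb P\Big(\Omega_M,\ \sup_{t\le a/8}|Z_t|<r_1\Big)\le Cr_1^\beta,$$
*where $C$ depends neither on $\epsilon$ and $r_1$ nor on the causal pair.*

*Proof.* First let $H<1/2$. For $p=e_1$, Fourier inversion gives
$$\Sigma_{e_1}^0(z)=c\int_{\mathbb R^{d-1}}(1-\cos k\cdot z)\,kk^\top|k|^{-2s-d}\,dk .$$
This is the Hessian of $c\int\{\cos k\cdot z-1+(k\cdot z)^2/2\}|k|^{-2s-d}dk$, which is a positive multiple of $|z|^{2s+1}$. So $\Sigma^0_{e_1}$ is proportional to (3.1), and
$$\mathcal L_{e_1}^0|z|^q=cq\{2s(q-1)+d-2\}|z|^{q-\beta}.$$
At $q=\beta$, the expression in braces equals $d-2-4s(s-1)$. On $\mathcal K$ we have $\Sigma_p^\epsilon=p_1^{-2}\Sigma_{p/p_1}^\epsilon$, with continuous dependence on $p/p_1$. Hence, for small $\theta$ not depending on $M$, all $p\in\mathcal K$ and all $z\ne0$,
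$$\mathcal L_p^0|z|^q\le-c|z|^{q-\beta}\ \text{ for some }q>\beta,\qquad\text{if }s>s_*,\tag{A.10}$$
$$\mathcal L_p^0|z|^\beta\ge c,\qquad\text{if }s<s_*.\tag{A.11}$$

Now let $H$ be arbitrary. Fix $\delta<r_1$ and divide time into stages. A stage begins at time $0$, or at the end of the previous stage, provided that this time is regular and $|Z|<r_1$. Otherwise we stop, at a time denoted by $\sigma$. At the start of a stage put $r=\max(\delta,|Z|)$. The stage ends when $Z$ has moved by $r/2$, when a time $\tau(r)$ has elapsed, or when a gradient reaches $\partial\mathcal K'$.

The last possibility has conditional probability $o(1)$ by (S3). Lemma A.2 therefore shows that, for small $r_1$, the duration $T$ of a stage satisfies $\mathbb ET\ge c\tau(r)$, conditionally on the past. In particular there are finitely many stages, and $\sigma\le a/2$. Write $\Delta V$ for the increment of $V(Z)$ over a stage.

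(i) If $H\ge1/2$, let $V(z)=\int_\delta^{\max(\delta,|z|)}\tau(\rho)\,d\rho/\rho$. Then $\Delta V\le C\tau(r)$.

If $H<1/2$, let $V(z)=\delta^{\beta-q}\{\max(\delta,|z|)^q-\delta^q\}$. When $r\le2\delta$ we again have $\Delta V\le C\tau(r)$. When $r>2\delta$, Lemma A.2 and (A.10) give $\mathbb E\Delta V\le0$.

In all cases $\mathbb E\Delta V\le C\,\mathbb ET$, so $\mathbb EV(Z_\sigma)\le C$ uniformly in $\delta$. But $V\to\infty$ uniformly on $\{|z|\ge r_1\}$ as $\delta\to0$. On $\Omega_M$, the inequality $\sup_{t\le a/4}|Z_t|>2r_1$ forces $|Z_\sigma|\ge r_1$. This event is therefore null, and $r_1$ is arbitrarily small.

(ii) Take $\delta=\epsilon$. Let $\chi$ be smooth and nondecreasing on $(0,\infty)$, equal to $\rho^{2-\beta}$ for $\rho\le3$ and constant for $\rho\ge4$. Put $V_1(z)=\int_0^{|z|}\chi(\rho)\rho^{\beta-1}d\rho$.

For $|z|\le3$ we have $V_1=|z|^2/2$ and $\operatorname{tr}\Sigma_p^1\ge c\operatorname{tr}k_p(0)\ge c$. For $|z|\ge3$ we have $\Sigma_p^1=\Sigma_p^0$ and $\nabla^2V_1\succeq\beta^{-1}\chi\nabla^2|z|^\beta$. By (A.11), $\mathcal L_p^1V_1\ge c$ everywhere.

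Let $V(z)=\epsilon^\beta V_1(z/\epsilon)$. Then $\mathcal L_p^\epsilon V\ge c$ and $0\le V(z)\le C|z|^\beta$. The functions $r^{-\beta}V(r\,\cdot)$ are bounded in $C^3$ on the region that $Z/r$ can visit during a stage. Lemma A.2 gives $\mathbb E\Delta V\ge c\,\mathbb ET$. Summing over stages, $c\,\mathbb E\sigma\le\mathbb EV(Z_\sigma)\le Cr_1^\beta$. On the event in (ii) we have $\sigma>a/8$, and Markov's inequality concludes the proof. ∎

### A.4 Causal curves end at peaks

Let $\mathcal B$ be the family of open balls $B$ with small dyadic radius $\rho$ and center $z_B\in(\rho/1000d)\mathbb Z^d$. Write $\frac12B$ for the concentric closed ball of radius $\rho/2$. The cells of $S_B=B(z_B,\rho/2)\times(\rho/4,\rho/2]$ are contained in $B$, and the control measure $|S|$ of $S_B$ does not depend on $B$.

The Cameron–Martin shift of $W$ by $\kappa1_{S_B}$ adds a bump $\kappa b_B$ to $u$. The function $b_B$ vanishes outside $B$, and it is radially nonincreasing about $z_B$, being a mixture of convolutions of such functions. It satisfies $|\nabla b_B|\le C\rho^H$, and $b_B\ge c_0\rho^s$ on $\frac12B$.

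Say that a curve is *aimed at $B$ for $\tilde u$* if it starts outside $\bar B$, first hits $\bar B$ at a point $x_B$ with $p=\nabla\tilde u(x_B)\ne0$, and
$$\sup_B|\nabla\tilde u-p|\le\frac{|p|}{10},\qquad\Big|\frac{z_B-x_B}\rho-\frac p{|p|}\Big|\le\frac1{10}.$$

**Lemma A.4.** *Let $X$ be an ascent curve of $e^u$.*

*(i) Suppose that $p'=\nabla u(X_t)\ne0$ and $|\nabla u-p'|\le|p'|/1000$ on $B(X_t,5\rho)$. Then $X$ is aimed for $u$ at some $B\in\mathcal B$ of radius $\rho$ inside $B(X_t,4\rho)$. It hits $\bar B$ after time $t$ and before next leaving $B(X_t,4\rho)$.*

*(ii) Suppose that $X$ is aimed at $B$ for $u-\kappa b_B$, with $\kappa c_0\rho^H\ge3|p|$. Then $X$ enters $\frac12B$, and $\min_{\frac12B}u\ge\max_{\partial B}u+|p|\rho$.*

*Proof.* (i) Take $z_B$ within $\rho/1000$ of $X_t+2\rho p'/|p'|$. Then $u>u(X_t)$ on $\bar B$, so this ball has not been visited. The curve continues almost straight, and hits it within $\rho/100$ of $X_t+\rho p'/|p'|$.

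(ii) Rescale so that $B$ is the unit ball, and let $e=p/|p|$. After a time change, the velocity is the sum of $e$, a vector of norm at most $0.1$, and a nonnegative multiple of $-X$. Write $X=-be+w$ with $w\perp e$. Initially $|w|\le0.1$ and $0.9\le b\le1$.

While $1/2\le|X|\le1$ and $b>0$, we have $\dot b\le-0.9$, and $|w|$ grows at rate at most $0.1$. This phase thus lasts at most $10/9$. Throughout it, $|w|\le0.22$, $b\ge0.4$ and $X\cdot\dot X\le-b+0.1<0$. So it ends with $|X|=1/2$.

Between $\frac12B$ and $\partial B$, the function $u-\kappa b_B$ varies by at most $1.65|p|\rho$, whereas the bump adds at least $3|p|\rho$. ∎

**Lemma A.5.** *Let $X$ belong to a causal pair with $\epsilon=0$. Let $t_*\le\infty$ be the first time at which $\nabla u(X_t)=0$, and let $\Pi_t$ be the component of $\{u\ge u(X_t)\}$ containing $X_t$. Almost surely, $\operatorname{diam}\Pi_t\to0$ as $t\uparrow t_*$.*

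*Proof.* We first show that the curve meets infinitely many places where a trap can be inserted at bounded cost.

*Step 1: good cubes.* Join two dyadic cubes of side at most one if their closures meet and their sides differ by a factor of at most two. This graph has bounded degree, and we denote its metric by $\operatorname{dist}$. For a cube $Q$ of side $\ell_j$, let $Q^*$ be its $10\ell_j$-neighborhood, and put
$$\xi_Q=\xi_j(Q^*)+\max\{|W(S_B)|:B\in\mathcal B\text{ has radius }\ell_j,\ B\subset Q^*\}.$$
These variables have uniformly Gaussian tails and a finite range of dependence in the graph. They can therefore be split into a fixed number $n_0$ of classes of independent variables.

If $\xi_Q>K$, let $R_Q$ be the largest integer $k$ with $\xi_Q>K2^{\gamma k}$, and call all cubes within distance $R_Q$ of $Q$ *bad*. The other cubes are *good*. We have $\mathbb P(R_Q\ge k)\le\pi_k=C\exp(-cK^24^{\gamma k})$.

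By Borel–Cantelli, each cube belongs to finitely many of these graph balls. By König's lemma, an infinite connected bad set would then give distinct cubes $Q_1,Q_2,\dots$ with $\operatorname{dist}(Q_i,Q_{i+1})\le R_{Q_i}+R_{Q_{i+1}}+1$. Sum over the radii and apply Hölder's inequality across the classes. The probability of such a sequence of length $n$ from a given cube is at most
$$\Big(\sum_{k\ge0}C^{k+1}\pi_k^{1/n_0}\Big)^n .$$
We fix $K$ so large that this tends to zero. Almost surely, there is then no infinite connected bad set.

A good cube $Q$ of side $\rho$ satisfies $\xi_{Q'}\le K2^{\gamma\operatorname{dist}(Q,Q')}$ for all $Q'$. Sum the Hessian bounds over its ancestors, and the gradient bounds over the finer layers. This shows that $\nabla u$ oscillates by at most $K_0\rho^H$ on $Q^*$, for a deterministic $K_0$ and all sufficiently small good cubes in a given bounded region.

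The curve is bounded, $t_*>0$ almost surely, and $\liminf_{t\uparrow t_*}|\nabla u(X_t)|=0$. For $t<t_*$, put
$$\ell(t)=\min\big\{1,(|\nabla u(X_t)|/1000K_0)^{1/H}\big\},$$
and let $Q(t)$ be the cube containing $X_t$ with side in $(\ell(t)/2,\ell(t)]$. By continuity, these cubes form an infinite connected set. Removing finitely many of them leaves an infinite component, so infinitely many are good.

By Lemma A.4(i), before time $t_*$ the curve is aimed for $u$ at balls of arbitrarily small radius $\rho$ that satisfy
$$K_1\rho^H\le|p|\le3K_1\rho^H,\qquad|W(S_B)|\le K,\tag{A.12}$$
where $K_1=999K_0$.

*Step 2: inserting traps.* Fix $\delta>0$, let $\kappa=9K_1/c_0$, and consider balls of radius below $\delta/2$. Let $E_B$ be the event that $X$ is aimed at $B$ for $u$, that (A.12) holds, and that the component of $\{u\ge u(x_B)\}$ containing $x_B$ has diameter greater than $\delta$. This event involves the curve only until it hits $\bar B$.

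Let $E_B'$ be the same event, for the same curve, with the noise shifted by $-\kappa1_{S_B}$. Causality and the Cameron–Martin formula give
$$\mathbb P(E_B')=\mathbb E\big[1_{E_B}\exp\{-\kappa W(S_B)-\kappa^2|S|/2\}\big]\ge c\,\mathbb P(E_B).$$

Suppose that $E_B'$ and $E'_{\tilde B}$ both occur, with radii $\tilde\rho\le\rho$. By Lemma A.4(ii), the curve eventually stays in $B\cap\tilde B$, at points where $u\ge\max_{\partial B}u+K_1\rho^s$. Also $|\nabla u|\le C\rho^H$ on $B$.

If $\tilde\rho/\rho$ were smaller than a suitable constant, we would thus have $x_{\tilde B}\in B$ and $u(x_{\tilde B})>\max_{\partial B}u$. The component of $\{u-\kappa b_{\tilde B}\ge u(x_{\tilde B})\}$ containing $x_{\tilde B}$ would then lie in $B$. This contradicts the diameter condition in $E'_{\tilde B}$.

So the balls for which $E_B'$ occurs meet pairwise and have comparable radii. Their number is bounded by a constant, whence
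$$\sum_B\mathbb P(E_B)\le C\sum_B\mathbb P(E'_B)<\infty .$$
Only finitely many $E_B$ occur. The sets $\Pi_t$ decrease, so Step 1 gives $\lim\operatorname{diam}\Pi_t\le\delta$. Finally, $\delta$ is arbitrary. ∎

### A.5 Proof of the main results

*Proof of Theorem 3.1(a).* We pass from uniqueness to convergence in probability by the method of Gyöngy and Krylov (1996). Fix $x$ and take $\epsilon=0$. Let $g_n^1$ be a local approximation, and let $g_n^2$ be any sequence of mollifications with vanishing bandwidths. By Lemma A.1 and Skorokhod's representation, we may assume along a subsequence that the curves converge almost surely to a causal pair, and that $g_n^i\to e^u$ locally uniformly.

We claim that $X^1=X^2$ up to the time $t_*$ of $X^1$. Otherwise, let $t'<t_*$ be the last time up to which they agree. Consider the countable family of cylinders with rational size, with frames in a countable dense set, and with origins in a countable dense set containing $x$.

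Choose a small cylinder whose axis is close to $\nabla u(X_{t'}^1)$, so that $\nabla u\in\mathcal K$ on $\bar D$ for some integer $M$. If $t'=0$, place its origin at $x$. If $t'>0$, place it so that $X_{t'}^1$ is close to $(a/8,0)$. Since $u$ increases strictly along the curve, only the final arc of $X^1|_{[0,t']}$ meets a sufficiently small cylinder, and this arc enters through the base. Thus $\Omega_M$ holds for some $M$. Lemma A.3(i) shows that the curves agree beyond $t'$, which proves the claim.

By Lemma A.5, the compact sets $\Pi_t$ shrink to a point $z$. The component of $\{u\ge u(z)\}$ containing $z$ lies in every $\Pi_t$, so $z$ is a peak.

Take $t<t''<t_*$. We have $u=u(X_t^1)$ on $\partial\Pi_t$, whereas $X_{t''}^1$ is an interior point of $\Pi_t$ where $u$ is larger. For large $n$, the curves $X_n^i$ are therefore in $\Pi_t$ at time $t''$ and cannot leave it. Hence both destinations tend to $z$.

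As the subsequence was arbitrary, $m_{g_n^1}(x)-m_{g_n^2}(x)\to0$ in probability. Integrate over $x$, and first take both sequences to be mollifications. Then $m_{\phi_h*f}$ is Cauchy in measure for $\mathbb P(dG)P(dx)$. Its limit $m$ is determined by $f$, and it is also the limit for every local approximation. Moreover $(u,m(x))$ has the law of $(u,z)$ for almost every $x$, so $m(x)$ is a peak.

Each coordinate of $m$ has at most countably many atoms under $\mathbb P(dG)P(dx)$. For all but countably many $\eta$, the law of $m$ therefore does not charge the faces of the tiling. The distance $d_P$ is at most the $P$-probability that $m_{g_n}$ and $m$ fall in different cubes, and this tends to zero in probability. ∎

*Proof of Theorem 3.1(b).* Apply the given approximation to $u^1$ and $u^2$, with $\epsilon>0$. Let $m_n^i$ be the destination maps, and let $I_n^i(x,y)$ indicate that $m_n^i(x)$ and $m_n^i(y)$ lie in the same cube of side $\eta$. We will show that, for $\eta<\eta_0$, there is $c>0$ such that
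$$\liminf_n\mathbb E\int_{|y|\le3}|I_n^1(x,y)-I_n^2(x,y)|\,dy\ge c\tag{A.13}$$
for all $|x|\le1$ and all small $\epsilon$.

This suffices. Suppose that the clusterings converge to one determined by $f$, with same-cluster indicator $I$. The indicators of two clusterings differ on a set of $P\otimes P$-measure at most $2d_P$. Since $f>0$, we get $I_n^i\to I^i$ in $L^1(\mathbb P\otimes dx\otimes dy)$ on bounded sets. By martingale convergence, $I$ is approximated in this norm by functions of $G_{-1}$ and the noise on $\{\ell>\epsilon\}$. So $I^1-I^2\to0$ as $\epsilon\to0$, which contradicts (A.13) and Fatou's lemma. For mollifications, any limit in probability is automatically determined by $f$.

To prove (A.13), pass to a subsequence attaining the lower limit, and then to an almost surely convergent representation with a causal limit. Take a cylinder with origin $x$ and axis along $(1,\dots,1)$, and take $\theta\le1/(2\sqrt d)$. Every original coordinate then increases at rate at least $1/(2\sqrt d)$ along a graph with gradient in $\mathcal K$. All the choices below are uniform in $|x|\le1$, in small $\epsilon$ and in the causal pair.

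The vector $\nabla u(x)$ is a nondegenerate Gaussian, and $u^2\to u^1$ locally in $C^1$ in probability as $\epsilon\to0$. We can therefore choose $a$, and then $M$, so that
$$\Omega'=\Omega_M\cap\{\Theta\le M\}\cap\{\nabla u^1,\nabla u^2\in\mathcal K\text{ on }\bar D\}$$
has probability at least $2c_1>0$. By Lemma A.3(ii), there is $r_1$ such that, with probability at least $c_1$, the event $\Omega'$ holds and $|Z_t|\ge r_1$ for some $t\le a/8$. Put $\eta_0=\min(r_1,a)/(100d)$.

Given $\eta<\eta_0$, take a dyadic $\rho$ that is small in terms of $\eta$ and $M$. During $[t,t+\eta]$, the graphs spend a time $O(\rho)$ within $5\rho$ of the faces of the tiling. So at some time $t'$ in this interval, each ball $B(x^i(t'),5\rho)$ lies in a single cube. The two cubes differ, because $|Z_{t'}|\ge r_1/2$.

Since $\Theta\le M$, Lemma A.4(i) applies at both points. It gives balls $B^1,B^2\in\mathcal B$ of radius $\rho$, inside different cubes, for which the following event $E$ holds:

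> For $i=1,2$, the curve $X^i$ is aimed at $B^i$ for $u^i$, with $1/M\le|p|\le2M$, and it hits $\bar B^i$ before the closure of the other ball.

There are finitely many possible pairs of balls, so $\mathbb P(E)\ge c_2>0$ for one of them.

The event $E$ involves the curves only until they hit $\bar B^1\cup\bar B^2$. For $\epsilon\le\rho/4$, the sets $S_{B^i}$ lie in the common part of the two noises. Let $\kappa=6M/(c_0\rho^H)$, and let $E'$ be the event $E$ with both noises shifted by $-\kappa(1_{S_{B^1}}+1_{S_{B^2}})$. Causality, the Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\mathbb P(E')\ge\mathbb P(E)^2e^{-2\kappa^2|S|}\ge c_3>0 .$$

On $E'$, Lemma A.4(ii) shows that $X^i$ enters $\frac12B^i$, where $u^i$ exceeds its maximum over $\partial B^i$ by at least $\rho/M$. For small $\epsilon$, we also have $|u^1-u^2|<\rho/(3M)$ on $B(0,3)$, outside an event of probability $c_3/2$.

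On the rest of $E'$, and for large $n$, we conclude that $m_n^1(x)\in B^1$ and $m_n^2(x)\in B^2$, while $m_n^1(y),m_n^2(y)\in B^1$ for every $y\in\frac12B^1$. For those $y$ we have $I_n^1(x,y)=1$ and $I_n^2(x,y)=0$. This proves (A.13). ∎

*Proof of Corollary 3.2.* In the first scheme, let $U$ be a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$, and keep the points under the graph of $ne^u$. Then $\hat f_n$ satisfies (L2). Condition (L1) follows from Bernstein's inequality and a covering argument.

In the second scheme, put $g_n=\hat f_n\int e^u$. Given $G$, the same argument shows that $g_n-\phi_{h_n}*e^u=O_{\mathbb P}(n^{-1/3})$ locally in $C^1$, so (L1) holds. Since $\nabla e^u$ is continuous, the Hessian of $\phi_{h_n}*e^u$ is $o(1/h_n)=o(\log n)$ on compact sets. By Gronwall's inequality, the ascent curves of the two functions differ by $o_{\mathbb P}(1)$ on bounded time intervals. The conclusion of Lemma A.1 therefore holds for $g_n$. That conclusion and (L1) are all that the proof of Theorem 3.1 uses. ∎
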